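# Slice Complexity of MMD Flows: One Exact Gradient Can Be Worth $dN$ Slices

Claude

*Autonomous unpublished manuscript*

## Abstract

Slicing and sorting approximate the gradient of the maximum mean discrepancy (MMD) with negative distance kernel between $N$ particles and $M$ data points in $\mathbb R^d$ at quasi-linear cost in $M+N$. We show that this saving does not carry over from one gradient to a whole flow. We construct data sets of polynomial size with $N$ tight clusters, all of which can be located from one exact gradient. In contrast, every algorithm based on randomly sliced gradients needs $dN$ slices, up to logarithmic factors, to find more than half of them. This holds for all step sizes, momentum rules and network approximations. Moreover, for any $P$ directions with $d\le P\le e^{cd}$, we construct two measures on the sphere with identical projections and MMD of order $\sqrt{d/P}$, again up to logarithms. A matching upper bound shows that both results are sharp. Hence the rate $\sqrt{d/P}$, known as an error bound for one gradient, is the best worst-case accuracy attainable with $P$ slices in total.

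## 1 Introduction

MMD gradient flows move a cloud of particles towards a data set by pairwise attraction and repulsion (Arbel et al., 2019). For $N$ particles and $M$ data points in $\mathbb R^d$, a direct evaluation of these forces takes $O(d(MN+N^2))$ operations.

For the kernel $K(x,y)=-\|x-y\|$, Hertrich, Wald, Altekrüger and Hagemann (2024) avoid the product $MN$. They write the gradient as an average of one-dimensional gradients, each computable by sorting, and prove that $P$ random directions give an error $O(\sqrt{d/P})$. Thus $O(d)$ slices suffice for a fixed absolute accuracy. This made MMD flows applicable to image generation, and the approach was later extended to other kernels (Hertrich, 2024).

However, the gradient becomes small as the particles approach the data, and the flows shown by Hertrich et al. (2024) run for up to $2^{19}$ steps. The relevant cost is therefore the total number of slices. One may hope to keep it almost independent of $N$ by momentum, variance reduction or better directions. We prove that this is impossible in the worst case.

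**Contributions.** We consider arbitrary algorithms which access the data through sliced gradients and have unlimited computing power. From now on, $P$ denotes the total number of slices. Up to logarithmic factors, our results are as follows.

- There are data sets for which one exact gradient yields an accurate $N$-particle approximation, while every sliced algorithm needs $P\gtrsim dN$. With dense projections, this costs $d^2MN$ operations, which is $d$ times the cost of the exact gradient.
- For any $P\lesssim dN$ directions there are two measures, each close to an $N$-point measure, with identical projections and Wasserstein-1 distance of order one. This obstruction applies to every sliced divergence.
- The optimal worst-case MMD after $P$ slices is $\sqrt{d/P}$. It is already attained by evaluating each slice at a single particle.

**Related Work.** The closest results are the upper bounds for one kernel summation by Hertrich et al. (2024) and by Hertrich, Jahn and Quellmalz (2025). The latter obtain faster rates for smooth kernels in fixed dimension by quasi-Monte Carlo directions. Convergence of MMD flows with exact gradients is studied by Chizat et al. (2026) and Rosenzweig et al. (2026). For sliced optimal transport, Thurin et al. (2026) prove rates for Gaussian measures, and Draxler et al. (2023) show that Gaussianization with random rotations needs a number of layers linear in $d$. We are not aware of an earlier lower bound, in the oracle sense of Nemirovski and Yudin (1983), which grows with the number of particles.

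Measures with finitely many common projections are classical in tomography (Khalfin and Klebanov, 1994). They are dual to approximation by ridge functions, where Maiorov (1999) found sharp rates in fixed dimension. Stability for restricted sets of directions is treated by Cholaquidis (2026). The constants in the latter two works depend on $d$, so they do not cover a number of slices polynomial in $d$. On the other hand, $d+1$ random projections determine a fixed discrete measure almost surely (Tanguy et al., 2024). Our example shows that stable recovery needs many more.

Our proofs adapt several known tools:

- entropy bounds for Gaussian mixtures (Ghosal and van der Vaart, 2001);
- Laplace noise on two scales from differential privacy (Dwork et al., 2006; Chan et al., 2011);
- the comparison of transcript probabilities (Patarin, 2008);
- pigeonhole arguments as used for widths and mixture learning (Garnaev and Gluskin, 1984; Regev and Vijayaraghavan, 2017).

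**Outline of the Paper.** Section 2 defines sliced algorithms, and Section 3 states the lower bound. Section 4 presents the measures with identical slices, and Section 5 the matching upper bound. Section 6 concludes. The proofs are in the appendices.

## 2 Sliced Algorithms

Throughout, $c,C>0$ are absolute constants which may change from line to line, and $B_r(z)$ is an open ball. For a tuple $\boldsymbol x$ of points, $\mu_{\boldsymbol x}$ denotes its empirical measure. For probability measures $\mu,\nu\in\mathcal P_1(\mathbb R^d)$, the squared MMD is
$$\mathcal D_K^2(\mu,\nu)=-\frac12\iint\|x-y\|\,\mathrm d(\mu-\nu)(x)\,\mathrm d(\mu-\nu)(y).$$
Let $H_{\xi,s}=\{x:\langle\xi,x\rangle<s\}$. The slicing identity (Hertrich et al., 2024, Theorem 1) and the one-dimensional Cramér formula (Székely, 2002) give
$$\mathcal D_K^2(\mu,\nu)=c_d\,\mathbb E_{\xi}\int_{\mathbb R}\big(\mu(H_{\xi,s})-\nu(H_{\xi,s})\big)^2\,\mathrm ds.\tag{1}$$
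Here $\xi$ is uniform on $\mathbb S^{d-1}$ and $c_d=1/\mathbb E|\langle\xi,e_1\rangle|\le2\sqrt d$. In particular, $\mathcal D_K$ is a Hilbertian metric. Replacing the square by an absolute value shows $\mathcal D_K^2\le\mathcal W_1$, where $\mathcal W_1$ is the Wasserstein-1 distance.

Particle flows minimize
$$F_d(\boldsymbol x|\boldsymbol y)=-\frac1{2N^2}\sum_{i,k=1}^N\|x_i-x_k\|+\frac1{MN}\sum_{i=1}^N\sum_{j=1}^M\|x_i-y_j\|,$$
which equals $\mathcal D_K^2(\mu_{\boldsymbol x},\mu_{\boldsymbol y})$ up to a constant. By Hertrich et al. (2024, Theorem 3), the $i$-th derivative of the slice in direction $\xi$ is
$$\frac{N+1-2\operatorname{rank}\langle\xi,x_i\rangle}{N^2}+\frac{2\,\#\{j:\langle\xi,y_j\rangle<\langle\xi,x_i\rangle\}-M}{MN},$$
where the rank is taken among the projected particles. Hence the data enter only through one count per particle.

A *sliced algorithm* is given $M$ and directions $\xi_1,\dots,\xi_P$, chosen independently of the data. In round $p$ it selects thresholds $s\in\mathbb R$, namely its projected particles. For each of them it receives the exact count
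$$\#\{j:\langle\xi_p,y_j\rangle<s\}.$$
The thresholds may depend on all directions, on earlier answers and on private randomness. After $P$ rounds, the algorithm returns any $\mu\in\mathcal P_1(\mathbb R^d)$. This covers sliced MMD flows with arbitrary step sizes, momentum and numbers of slices per step, as well as generative networks trained on their trajectories.

Our constructions use an integer size parameter $n\ge2$ and a cluster radius $\delta$ with
$$n\ge dN,\qquad d\ge C_0\log n,\qquad \frac1n\le\delta\le\frac1{14\sqrt{\log n}},\tag{2}$$
where $C_0$ is a large absolute constant. The main case is $n=dN$. Note that (2) forces $d$ and $n$ to be large.

The following lemma, proved in Appendix A, turns missed clusters into a lower bound on both distances.

**Lemma 1 (Cost of Missing Clusters).** *Assume (2). Let $S\subset\mathbb R^d$ have pairwise distances at least $1$ and $N/2\le|S|\le N$. Suppose that $\mu,\nu\in\mathcal P_1(\mathbb R^d)$ satisfy $\mu(B_{1/4}(z))\le\frac1{16N}$ and $\nu(B_{2\delta}(z))\ge\frac1{2N}$ for all $z\in S$. Then*
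$$\mathcal W_1(\mu,\nu)\ge c,\qquad \mathcal D_K^2(\mu,\nu)\ge\frac{c}{N\sqrt{\log n}}.\tag{3}$$

## 3 A Lower Bound on the Number of Slices

Our main result compares exact and sliced gradients on the same data.

**Theorem 2 (One Exact Gradient versus $dN$ Slices).** *Assume (2). There are $M\le2n^{400}$, random initial particles $\boldsymbol x^{(0)}\in\mathbb R^{dN}$ and random data $\boldsymbol y\in\mathbb R^{dM}$ with $\|y_j\|\le122$ such that the following holds for $\nu=\mu_{\boldsymbol y}$.*

*(i) From $\boldsymbol x^{(0)}$ and $\nabla F_d(\boldsymbol x^{(0)}|\boldsymbol y)$, by inverting one $N\times N$ matrix, one can generate particles $\hat{\boldsymbol x}\in\mathbb R^{dN}$ which satisfy, with probability at least $0.9$,*
$$\mathcal W_1(\mu_{\hat{\boldsymbol x}},\nu)\le C\delta,\qquad\mathcal D_K^2(\mu_{\hat{\boldsymbol x}},\nu)\le\frac{C\delta}N.$$

*(ii) Let*
$$P\le\frac{c\,\delta\,dN}{\log^2n}.\tag{4}$$
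*Let the directions be independent and uniform, or fixed with*
$$1-\langle\xi_p,\xi_q\rangle^2\ge n^{-2}\qquad(p\ne q).\tag{5}$$
*Then the output $\mu$ of every sliced algorithm with at most $n$ thresholds per round satisfies (3) with probability at least $0.9$. This holds even if the algorithm knows $\boldsymbol x^{(0)}$ and the law of the instance.*

The proof is given in Appendix B. Almost all data points are drawn from a mixture of $N$ narrow Gaussians. Locating the centers requires about $dN$ bits, whereas a projection of the mixture is described by $O(\delta^{-1}\log^2n)$ bits.

This count alone does not prove the theorem. The algorithm receives many exact integers per slice, all from the same sample, and $d+1$ full projections would determine that sample. We therefore add a vanishing fraction of points which mask the sampling fluctuations on coarse scales. On the remaining fine scales, we show that different slices behave like independent samples.

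**Remark 3 (Total Computational Cost).** Take $n=dN$ and $\delta=\varepsilon/\sqrt{\log n}$ with a small constant $\varepsilon$. Unless $P\ge c\varepsilon\,dN/\log^{5/2}n$, a sliced algorithm misses the optimal $N$-particle value of $\mathcal D_K^2$ by a factor $c/\varepsilon$. Projecting the data by $M$ inner products per slice then takes $\Omega(d^2MN/\log^{5/2}n)$ operations, while the exact gradient in (i) takes $O(dMN)$. Even at constant cost per projected point, the product $MN$ remains.

The large data set in Theorem 2 is needed only because all slices share the same sample.

**Corollary 4 (Fresh Minibatches).** *Assume (2) and (4). There is a random mixture $\nu$ of $N$ Gaussians with $\inf_{\boldsymbol x\in\mathbb R^{dN}}\mathcal D_K^2(\mu_{\boldsymbol x},\nu)\le\delta/N$ and the following property. Fix any $P$ directions, and let each slice reveal the projections of a fresh sample from $\nu$ of size $M\le n^{400}$. Then the output of every algorithm satisfies (3) with probability at least $0.9$.*

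In particular, with minibatches of size $M=N$, the total cost remains quadratic in $N$ up to logarithms.

## 4 Measures with Identical Slices

For general targets, even complete knowledge of the projected measures does not help. Here no condition on the directions is needed.

**Theorem 5 (Distant Measures with Identical Slices).** *Assume (2) and $P\le c\,\delta^2dN/\log^2n$. For any $\xi_1,\dots,\xi_P\in\mathbb S^{d-1}$ there are probability measures $\mu,\nu$ with densities on $\mathbb S^{d-1}$ such that*

*(i) the projections of $\mu$ and $\nu$ along each $\xi_p$ coincide;*

*(ii) each of them is within $\mathcal W_1$-distance $2\delta$ of an empirical measure of $N$ points;*

*(iii) they satisfy (3).*

The proof is given in Appendix C. Every sliced divergence based on these directions vanishes at $(\mu,\nu)$, whatever its weights and its one-dimensional kernel. The velocity of a one-dimensional MMD flow between these projections is a multiple of the difference of their distribution functions. Hence the sliced flow from $\mu$ to $\nu$ does not move, however often the directions are reused.

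## 5 The Optimal Rate

Next, we show that Theorems 2 and 5 are sharp up to logarithms.

**Theorem 6 (Recovery from One Count per Slice).** *Let $2\le d\le P$ and $R=\sqrt{2\log P/d}$. Draw $(\xi_p,s_p)$, $p\le P$, independently and uniformly from $\mathbb S^{d-1}\times[-R,R]$. With probability at least $1-1/P$, all probability measures $\mu,\nu$ on the closed unit ball with $\mu(H_{\xi_p,s_p})=\nu(H_{\xi_p,s_p})$ for all $p$ satisfy*
$$\mathcal D_K^2(\mu,\nu)\le\frac{Cd\log^{7/2}P}{P}.$$

The proof is given in Appendix D. It yields a sliced algorithm, which returns any measure $\mu$ on the ball consistent with the counts. If particles are required, a best $N$-particle approximation of $\mu$ exceeds the optimal distance to $\nu$ by at most $2\mathcal D_K(\mu,\nu)$.

**Corollary 7 (Slice Complexity).** *Let $2\le d\le P\le e^{cd}$. Both of the following quantities lie between*
$$\frac{c\,d}{P\log^{7/2}P}\qquad\text{and}\qquad\frac{C\,d\log^{7/2}P}{P}.$$

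*(i) The minimax value of $\mathbb E\,\mathcal D_K^2(\mu,\mu_{\boldsymbol y})$ over finite data sets in the closed unit ball, for sliced algorithms with $P$ independent uniform directions and at most $P^2$ thresholds per round.*

*(ii) The infimum, over all sets of $P$ directions, of the supremum of $\mathcal D_K^2(\mu,\nu)$ over probability measures on the closed unit ball with identical projections in these directions.*

*Proof.* The upper bounds follow from Theorem 6, using $\mathcal D_K^2\le2$ on the exceptional event. For the lower bounds, set $n=P^2$ and $\delta=1/(14\sqrt{\log n})$, and let $N=\lceil CPd^{-1}\log^3P\rceil$ with $C$ large. If the constant in $P\le e^{cd}$ is small enough, then (2) and both conditions on $P$ hold. Now apply Theorem 2, rescaled to the unit ball, and Theorem 5. $\square$

## 6 Conclusions

**Discussion.** A fixed absolute accuracy for one gradient requires $O(d)$ slices, but resolving $N$ clusters requires about $dN$ slices in total. Momentum, variance reduction and fixed quadrature rules cannot change this worst-case order by more than logarithmic factors.

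**Limitations.** The exponent in $M\le2n^{400}$ is large, and we did not optimize it. The case $M=N$ is covered for fresh minibatches, but not for one fixed data set as in the experiments of Hertrich et al. (2024). The directions may not be adapted to the data. The method in Theorem 2(i) is tailored to the instance, so we make no claim about the speed of exact gradient descent. The upper bound counts slices and ignores the cost of finding a consistent measure.

**Outlook.** It remains open how small $M$ can be in Theorem 2, and whether directions learned from earlier answers can reduce the factor $d$.

## A Proof of Lemma 1

The function $g(x)=(\frac14-\operatorname{dist}(x,S))_+$ is 1-Lipschitz. Since $2\delta\le\frac18$,
$$\mathcal W_1(\mu,\nu)\ge\int g\,\mathrm d(\nu-\mu)\ge|S|\Big(\frac1{16N}-\frac1{64N}\Big)\ge\frac3{128}.$$

For the MMD, put $E_\lambda=\iint e^{-\lambda\|x-y\|^2}\mathrm d(\mu-\nu)(x)\,\mathrm d(\mu-\nu)(y)\ge0$. The identity $\|x\|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\lambda\|x\|^2})\lambda^{-3/2}\mathrm d\lambda$ gives
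$$\mathcal D_K^2(\mu,\nu)=\frac1{4\sqrt\pi}\int_0^\infty E_\lambda\,\lambda^{-3/2}\,\mathrm d\lambda.$$
Let $16\log n\le\lambda\le32\log n$ and $f=\sum_{z\in S}e^{-\lambda\|\cdot-z\|^2}$. We have $e^{-\lambda/16}\le\frac1n\le\frac1{16N}$ and $4\lambda\delta^2\le\frac{128}{196}<\log2$. Hence
$$\int f\,\mathrm d\mu\le\frac{|S|}{8N},\qquad\int f\,\mathrm d\nu\ge\frac{|S|}{4N}.$$
The squared norm of $f$ in the reproducing kernel Hilbert space of $e^{-\lambda\|x-y\|^2}$ is at most $|S|(1+Ne^{-\lambda})\le2|S|$. By the Cauchy–Schwarz inequality, $E_\lambda\ge|S|/(128N^2)\ge1/(256N)$. Integration over this range of $\lambda$ proves the claim. $\square$

## B Proof of Theorem 2 and Corollary 4

An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$, uniformly in the other parameters. By enlarging $C_0$, we may assume $n$ to be as large as needed. For $\theta$ uniform on $\mathbb S^{k-1}$, $\|e\|\le1$ and $t>0$, we use the standard cap bound
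$$\mathbb P(\langle\theta,e\rangle\ge t)\le e^{-kt^2/2}.\tag{6}$$

### B.1 The Instance

Set
$$m=n^{20},\qquad M_0=m^{20},\qquad\sigma=\frac{\delta}{\sqrt d}\ge n^{-3/2},\qquad\ell=\sqrt{\frac{\log n}d},\qquad R=20\ell.$$

**Clusters.** For $j\le N$, draw $a_j\in\mathbb R^{\lceil d/2\rceil}$ and $b_j\in\mathbb R^{\lfloor d/2\rfloor}$ independently and uniformly from the unit spheres. Put
$$z_j=(a_j,b_j),\qquad x_j^{(0)}=(a_j,0),\qquad\nu_{\boldsymbol z}=\frac1N\sum_{j=1}^N\mathcal N(z_j,\sigma^2I).$$
The *sample* $y_1,\dots,y_{M_0}$ is drawn independently from $\nu_{\boldsymbol z}$.

**Masking Points.** Independently of the above, draw independent $w,v_1,\dots,v_{n^2}\sim\mathcal N(0,I/d)$. Consider the $n^6$ segments
$$\gamma_{k,i}(u)=n^{-4}i\,w+u\,v_k,\qquad u\in[-60,60],\quad 1\le k\le n^2,\quad 1\le i\le n^4.$$
We subdivide them at two levels $l\in\{1,2\}$, with parameters
$$(h_1,t_1)=(m^{-8},m^{11}),\qquad(h_2,t_2)=(m^{-12},m^7).$$
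A *cell* $e$ of level $l$ is a piece $\gamma_{k,i}([u,u+h_l])$ with $u\in h_l\mathbb Z\cap[-60,60)$. Its endpoints are $e^-=\gamma_{k,i}(u)$ and $e^+=\gamma_{k,i}(u+h_l)$. Level 2 refines level 1.

For each cell, draw an independent integer $\eta_e$ with $\mathbb P(\eta_e=r)\propto\exp(-|r|/t_l)$. Add $nt_l+\eta_e$ copies of $e^-$ and $nt_l-\eta_e$ copies of $e^+$ to the data. The number of masking points is deterministic:
$$M_1=480\,n^7m^{19}\le n^{-12}M_0.$$
We set $M=M_0+M_1$.

By Gaussian and geometric tail bounds and a union bound, whp all multiplicities are nonnegative, and $w$, all $v_k$ and all sample points have norm at most $2$. Then all data points have norm at most $122$. On the complementary event, we replace the data by $M$ copies of the origin. As this event is negligible, we analyze the unmodified construction, allowing signed multiplicities and extending the algorithm arbitrarily to all integer answers.

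Each Gaussian component gives mass at least $3/4$ to $B_{2\delta}(z_j)$ by Markov's inequality. Hence (6) and Hoeffding's inequality show that whp
$$\|a_i-a_j\|\ge1\quad(i\ne j),\qquad\nu(B_{2\delta}(z_j))\ge\frac1{2N}\quad(j\le N).\tag{7}$$

### B.2 Recovery from the Exact Gradient

Almost surely, $F_d(\cdot|\boldsymbol y)$ is differentiable at $\boldsymbol x^{(0)}$. The repulsion term vanishes in the last $\lfloor d/2\rfloor$ coordinates. Thus the gradient reveals the vector $G_i$ of the last $\lfloor d/2\rfloor$ coordinates of
$$\int\frac{y-x_i^{(0)}}{\|y-x_i^{(0)}\|}\,\mathrm d\nu(y).$$

Let $g\sim\mathcal N(0,I)$. Using $\|x\|^{-1}=\pi^{-1/2}\int_0^\infty\lambda^{-1/2}e^{-\lambda\|x\|^2}\mathrm d\lambda$ and integrating over $g$, we obtain
$$\mathbb E\frac{x+\sigma g}{\|x+\sigma g\|}=\psi(\|x\|^2)\,x,\qquad\psi(r)=\frac1{\sqrt\pi}\int_0^\infty\frac{\lambda^{-1/2}e^{-\lambda'r}}{(1+2\lambda\sigma^2)^{d/2+1}}\,\mathrm d\lambda,$$
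where $\lambda'=\lambda/(1+2\lambda\sigma^2)$. Define $\Psi_{ij}=\psi(1+\|a_i-a_j\|^2)$, which depends only on $\boldsymbol x^{(0)}$. Let $G$ and $b$ be the matrices with rows $G_i$ and $b_i$. Then
$$G=N^{-1}\Psi b+E.$$
The masking points contribute at most $2n^{-12}$ to the norm of each row of $E$. The sampling error of each row has second moment at most $1/M_0$. Therefore $\|E\|_F\le n^{-11}$ whp.

Every $\lambda$ contributes a positive semidefinite matrix to $\Psi$. For $\lambda\in[4\log n,5\log n]$ we have $2\lambda\sigma^2\le1/d$. Consequently, $\lambda'\in[2\log n,5\log n]$ and $(1+2\lambda\sigma^2)^{d/2+1}\le3$. By (7) and diagonal dominance, $(e^{-\lambda'\|a_i-a_j\|^2})_{ij}\succeq\frac12I$. Together with $e^{-\lambda'}\ge n^{-5}$, this gives $\Psi\succeq n^{-6}I$. Hence $\hat b=N\Psi^{-1}G$ satisfies $\|\hat b-b\|_F\le n^{-4}$ whp.

With independent $g_j\sim\mathcal N(0,I)$, we return
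$$\hat x_j=(a_j,\hat b_j)+\sigma g_j.$$
Put $x_j'=z_j+\sigma g_j$, and let $\nu_0$ be the empirical measure of the sample. Then whp
$$\mathcal W_1(\mu_{\hat{\boldsymbol x}},\mu_{\boldsymbol x'})\le n^{-4},\qquad\mathcal W_1(\nu_0,\nu)\le244\,n^{-12}.$$
Both bounds are smaller than $\delta/N$, and they also hold for $\mathcal D_K^2$.

For independent $X,X'\sim\pi$ we have $\mathbb E\,\mathcal D_K^2(\delta_X,\pi)=\frac12\mathbb E\|X-X'\|$. Since variances add in the Hilbert space of (1),
$$\mathbb E\,\mathcal D_K^2(\mu_{\boldsymbol x'},\nu_{\boldsymbol z})\le\frac\delta N,\qquad\mathbb E\,\mathcal D_K^2(\nu_0,\nu_{\boldsymbol z})\le\frac2{M_0}\tag{8}$$
for every fixed $\boldsymbol z$. Moving each point to its center, and then correcting the cluster frequencies, gives
$$\mathbb E\,\mathcal W_1(\mu_{\boldsymbol x'},\mu_{\boldsymbol z})\le\delta,\qquad\mathbb E\,\mathcal W_1(\mu_{\boldsymbol z},\nu_0)\le\delta+2\sqrt{N/M_0}\le2\delta.$$
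Part (i) follows from Markov's inequality and the triangle inequality.

### B.3 Two Auxiliary Lemmas

By (6), independent uniform directions satisfy (5) whp. We therefore fix directions satisfying (5), and note that $P\le n$.

Let $\zeta=M_0^{-2}$. Let $\mathcal G$ be the set of densities $\pi*\mathcal N(0,\sigma^2)$, where $\pi$ is a probability measure on $[-R/2,R/2]$. Each of them has mass at most $2n^{-50/\delta^2}\le\zeta/8$ outside $(-R,R)$.

**Lemma 8 (Entropy of a Slice).** *There is $\mathcal G_0\subset\mathcal G$ with $\log|\mathcal G_0|\le C\delta^{-1}\log^2n$ such that every $f\in\mathcal G$ has $L^1$-distance at most $\zeta$ from $\mathcal G_0$.*

*Proof.* Periodize $f,g\in\mathcal G$ with period $2R$. The tail bound, the Cauchy–Schwarz inequality and Parseval's identity give
$$\|f-g\|_1\le\frac\zeta2+\Big(\sum_{k\in\mathbb Z}|\hat f(\pi k/R)-\hat g(\pi k/R)|^2\Big)^{1/2}.$$
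We have $|\hat f(\pi k/R)|\le\exp(-\pi^2k^2\delta^2/(800\log n))$ and $\delta\ge1/n$. So for $k_0=\lceil C\delta^{-1}\log n\rceil$, the terms with $|k|>k_0$ sum to at most $\zeta^2/8$.

Round the real and imaginary parts of the other coefficients to multiples of $\zeta^2$. This divides $\mathcal G$ into at most $(3\zeta^{-2})^{4k_0+2}$ classes. Within a class, the terms with $|k|\le k_0$ sum to at most $2(2k_0+1)\zeta^4\le\zeta^2/8$. Choose one element from each class. $\square$

Let $f_p$ be the density of the projection of $\nu_{\boldsymbol z}$ along $\xi_p$, and let $\tilde f_p\in\mathcal G_0$ be closest to it in $L^1$. Writing $[\cdot]$ for the nearest integer, define
$$A_p(s)=\#\{j\le M_0:\langle\xi_p,y_j\rangle<s\},\qquad\tilde A_p(s)=\Big[M_0\int_{-\infty}^s\tilde f_p\Big],\qquad\Delta_p=A_p-\tilde A_p.$$

**Lemma 9 (Typical Instances).** *With high probability, the following holds for all $p\le P$.*

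*(a) We have $\|f_p-\tilde f_p\|_1\le\zeta$, and $\Delta_p(s)=0$ for $|s|\ge R$.*

*(b) We have $|\Delta_p|\le2nm^{10}$, and $|\Delta_p(s)-\Delta_p(s')|\le n^2m^6$ whenever $|s-s'|\le3h_1$.*

*(c) We have $|\langle\xi_p,w\rangle|\le R$, and $\langle\xi_p,v_k\rangle\ge\ell$ for some $k$. Denote the first such index by $k(p)$.*

*(d) For $q\ne p$ and $\lambda_{pq}=\langle\xi_q,v_{k(p)}\rangle/\langle\xi_p,v_{k(p)}\rangle$, we have $|\langle\xi_q-\lambda_{pq}\xi_p,w\rangle|\ge n^{-5}$.*

*Proof.* (a) Applying (6) to $a_j$ and $b_j$ gives $\mathbb P(|\langle\xi_p,z_j\rangle|>R/2)\le4n^{-4}$. So whp all $f_p$ belong to $\mathcal G$. By the tail bound for $\mathcal G$, whp all projected sample points lie in $(-R,R)$. Then $A_p$ and $\tilde A_p$ both equal $0$ for $s\le-R$, and both equal $M_0$ for $s\ge R$.

(b) Whp, for all $p$ and all intervals $J$,
$$\Big|\#\{j\le M_0:\langle\xi_p,y_j\rangle\in J\}-M_0\int_Jf_p\Big|\le n\Big(1+\Big(M_0\int_Jf_p\Big)^{1/2}\Big).$$
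Indeed, consider the at most $(M_0+1)^2$ intervals between quantiles of $f_p$ at multiples of $1/M_0$. For each, Bernstein's inequality gives the bound with $n/4$ in place of $n$, except with probability $2e^{-cn}$. Any other interval lies between two such intervals whose expected counts differ by at most $2$.

Now use (a), together with $M_0\int_Jf_p\le m^{20}$ in general. For $J$ of length at most $3h_1$, use instead $M_0\int_Jf_p\le3n^{3/2}m^{12}$, which follows from $f_p\le1/\sigma$.

(c) The first claim is a Gaussian tail bound. For the second, each of the $n^2$ independent vectors $v_k$ succeeds with probability $\mathbb P(\mathcal N(0,1)\ge\sqrt{\log n})\ge1/n$.

(d) By (5), $\|\xi_q-\lambda\xi_p\|\ge1/n$ for all $\lambda$. Given the $v_k$, the inner product is therefore Gaussian with standard deviation at least $n^{-3/2}$. Each pair $(p,q)$ fails with probability at most $n^{-7/2}$. $\square$

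### B.4 The Lower Bound

By conditioning on its private randomness, we may assume that the algorithm is deterministic.

In each round, sort the thresholds and split them into *groups* at all gaps larger than $2h_2$. Let $s^*$ be the smallest threshold in the group of $s$. Then $0\le s-s^*\le2nh_2$, and the *window* $W_p=\bigcup_s[s^*,s)$ of round $p$ has total length at most $2nh_2$.

Let $D_p^\eta(s)$ count the masking points in $H_{\xi_p,s}$. We compare four ways of answering a threshold $s$ in round $p$.

- Oracle 0 gives the true answer $A_p(s)+D_p^\eta(s)$.
- Oracle 1 gives the true answer minus $\Delta_p(s^*)$, that is,
$$\tilde A_p(s^*)+\#\{j\le M_0:\langle\xi_p,y_j\rangle\in[s^*,s)\}+D_p^\eta(s).$$
- Oracle 2 acts like Oracle 1, but replaces the projected sample in round $p$ by $M_0$ fresh independent draws from $f_p$.
- Oracle 3 acts like Oracle 2, but draws from $\tilde f_p$.

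The *transcript* is the list of all answers. Steps 1–3 show that the joint laws of $\boldsymbol z$ and the transcript under the four oracles differ by $o(1)$ in total variation.

**Step 1: Oracles 0 and 1.** Fix everything except $\eta$, such that Lemma 9 holds and $\|v_k\|\le2$ for all $k$. A transcript $\tau$ determines the thresholds of all rounds. We construct an integer vector $\phi=\phi(\tau)$, indexed by the cells, such that
$$D_p^{\eta+\phi}(s)=D_p^\eta(s)+\Delta_p(s^*)\tag{9}$$
for every round $p$ and each of its thresholds $s$.

Fix $p$. Let $o_i(s)$ be the point where the line through $\gamma_{k(p),i}$ meets the hyperplane $\langle\xi_p,\cdot\rangle=s$. For $q\ne p$,
$$\langle\xi_q,o_i(s)\rangle=\lambda_{pq}s+n^{-4}i\,\langle\xi_q-\lambda_{pq}\xi_p,w\rangle.$$
By Lemma 9(d), these values are $n^{-9}$-separated as $i$ varies. So for a threshold $s$ of round $p$ and a threshold $s'$ of round $q$, at most one $i$ violates
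$$|\langle\xi_q,o_i(s)\rangle-s'|\ge n^{-9}/2.\tag{10}$$
There are at most $n^3$ triples $(s,q,s')$ and $n^4$ indices $i$. Choose an index for which (10) always holds, and work on the segment $\gamma_{k(p),i}$.

We say that a threshold $s$ of round $p$ *hits* a cell $e$ of this segment if $\langle\xi_p,e^-\rangle<s\le\langle\xi_p,e^+\rangle$. Increasing $\eta_e$ by one increases $D_p^\eta(s)$ by one if $s$ hits $e$, and leaves it unchanged otherwise. A cell hit by $s$ contains $o_i(s)$ and has length at most $2h_1<n^{-9}/2$. By (10), changing its variable affects no count of any other round.

For each hit cell of level 1, choose one threshold $s_0$ hitting it, and add $\Delta_p(s_0^*)$ to the corresponding entry of $\phi$. For each cell of level 2 inside it which is hit by some $s$, add $\Delta_p(s^*)-\Delta_p(s_0^*)$. The latter is well defined, because thresholds hitting the same cell of level 2 differ by at most $2h_2$ and so belong to the same group.

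These additions raise $D_p^\eta(s)$ by exactly $\Delta_p(s^*)$ whenever $s$ hits a cell. By Lemma 9(c), the projection of the segment covers $[-2R,2R]$. Hence a threshold hitting no cell has $|s^*|\ge R$, so that $\Delta_p(s^*)=0$. Summing the additions over all $p$ gives (9).

In this construction, $|s^*-s_0^*|\le2h_1+4nh_2\le3h_1$. There are at most $n^2$ thresholds in total. Writing $l(e)$ for the level of $e$, Lemma 9(b) yields
$$\sum_e\frac{|\phi_e|}{t_{l(e)}}\le n^2\Big(\frac{2nm^{10}}{m^{11}}+\frac{n^2m^6}{m^7}\Big)\le\frac{2n^4}m.$$

If $\eta$ produces $\tau$ under Oracle 0, then by (9) and induction over the rounds, $\eta+\phi(\tau)$ produces $\tau$ under Oracle 1. For fixed $\tau$, this shift is injective, and it multiplies the probability of each $\eta$ by at least $e^{-2n^4/m}$. Thus $\mathbb P_1(\tau)\ge e^{-2n^4/m}\,\mathbb P_0(\tau)$ for all $\tau$. The conditional total variation distance is therefore at most $2n^4/m=o(1)$.

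**Step 2: Oracles 1 and 2.** Now fix everything except the sample. We enlarge the transcript of round $p$ by the set $I_p$ of indices whose projected values lie in $W_p$, together with these values. The window $W_p$ is determined by the earlier answers.

Let $y\sim\nu_{\boldsymbol z}$ and $q\neq p$. Given $\langle\xi_p,y\rangle$ and the mixture component, $\langle\xi_q,y\rangle$ is Gaussian with standard deviation at least $\sigma/n\ge n^{-5/2}$. Put $\beta=n^5m^{-12}$. Then $\langle\xi_q,y\rangle$ lies in any prescribed window with probability at most $\beta/n$, both unconditionally and given $\langle\xi_p,y\rangle$.

Consider an enlarged transcript in which the sets $I_p$ are disjoint. It fixes all windows, so under both oracles its density is a product over $j\le M_0$. Put $\beta_p=\int_{W_p}f_p$ and $\bar\beta=\sum_p\beta_p\le\beta$. There are two cases.

- If $j\in I_p$ has value $s$, its factor is at least $f_p(s)(1-\beta)$ under Oracle 1 and at most $f_p(s)$ under Oracle 2.
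- If $j$ lies in no $I_p$, its factor is at least $1-\bar\beta$ under Oracle 1 and equals $\prod_p(1-\beta_p)\le e^{-\bar\beta}$ under Oracle 2. The ratio is at least $1-\beta^2$.

The ratio of the two densities is therefore at least $1-\beta\sum_p|I_p|-M_0\beta^2$.

Under Oracle 2, each round uses fresh draws. Hence $\mathbb E\sum_p|I_p|\le M_0\beta$, and the sets $I_p$ fail to be disjoint with probability at most $M_0\beta^2$. The total variation distance is thus at most
$$3M_0\beta^2=3n^{10}m^{-4}=o(1).$$

**Step 3: Oracles 2 and 3.** Whp, $\boldsymbol z$ satisfies $\|f_p-\tilde f_p\|_1\le\zeta$ for all $p$. Then all $PM_0$ draws can be coupled to agree, except with probability at most $PM_0\zeta=o(1)$.

**Step 4: Counting the Outputs.** Let $\mathcal A(\mu)$ be the event that $\mu(B_{1/4}(z_j))>\frac1{16N}$ for more than $N/2$ indices $j$.

First let $\mu$ be fixed. A maximal $\frac12$-separated subset of $\{z:\mu(B_{1/4}(z))>\frac1{16N}\}$ has at most $16N$ points. So this set is covered by $16N$ balls of radius $\frac12$. Given $a_j$, the center $z_j$ lies in one given such ball only if $b_j$ lies in a set of diameter at most $1$. By (6), this has probability at most $e^{-\lfloor d/2\rfloor/8}\le e^{-d/20}$. Since the $b_j$ are independent,
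$$\mathbb P(\mathcal A(\mu)\mid a_1,\dots,a_N)\le2^N\big(16Ne^{-d/20}\big)^{N/2}\le e^{-dN/50}.$$

Generate the draws of Oracle 3 by applying quantile functions to independent uniform variables. Condition on these variables, on the $a_j$ and on the masking points, all of which are independent of $b$. The output is then a function of $(\tilde f_1,\dots,\tilde f_P)$. Thus it belongs to a list of at most $|\mathcal G_0|^P$ measures which does not depend on $b$. By Lemma 8 and (4) with $c$ small, the event $\mathcal A$ holds for the output with probability at most
$$|\mathcal G_0|^Pe^{-dN/50}\le e^{-dN/100}.$$

By Steps 1–3, this probability is $o(1)$ under Oracle 0 as well. So whp at least $N/2$ centers satisfy $\mu(B_{1/4}(z_j))\le\frac1{16N}$. Together with (7), Lemma 1 proves part (ii). $\square$

**Proof of Corollary 4.** Take $\nu=\nu_{\boldsymbol z}$. The approximation property follows from (8). Fresh minibatches are independent draws from the $f_p$, so only Steps 3 and 4 are needed. These steps do not use (5), and they remain valid if all draws are revealed. Lemma 1 applies because the centers are whp 1-separated and $\nu_{\boldsymbol z}(B_{2\delta}(z_j))\ge\frac3{4N}$. $\square$

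## C Proof of Theorem 5

We work in $L^2(\mathbb S^{d-1})$ with respect to the uniform probability measure. For the facts on spherical harmonics used below, see Atkinson and Han (2012, Chapter 2).

Let $Z_k$ be the reproducing kernel of the harmonics of degree $k$. Let $\Pi_k$ be the orthogonal projector onto $\operatorname{span}\{Z_k(\xi_p,\cdot):p\le P\}$, which has dimension at most $P$. Put $\Pi=\sum_{k\ge0}\Pi_k$. By the Funk–Hecke formula, the range of $\Pi$ contains every bounded function of $\langle\xi_p,\cdot\rangle$. So two densities have identical projections whenever $\Pi$ annihilates their difference.

**Clusters.** For $\rho=1-\delta^2/2$ and $z\in\mathbb S^{d-1}$, consider the Poisson kernel
$$\kappa_z(x)=\frac{1-\rho^2}{\|x-\rho z\|^d}=\sum_{k\ge0}\rho^kZ_k(z,x).$$
It is a probability density with mean $\rho z$. Hence the mean of $\|x-z\|^2$ under $\kappa_z$ equals $2-2\rho=\delta^2$.

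Expanding in an orthonormal basis of the range of $\Pi_k$ gives $\mathbb E_z\|\Pi_k\kappa_z\|^2\le P\rho^{2k}$ for uniform $z$. Let $L=\lceil8\delta^{-2}\log n\rceil$ and $\Pi_{<L}=\sum_{k<L}\Pi_k$. Since $P\le n$ and $1-\rho^2\ge1/(2n^2)$,
$$\mathbb E_z\|\Pi_{<L}\kappa_z\|^2\le2n^3,\qquad\mathbb E_z\|(\Pi-\Pi_{<L})\kappa_z\|^2\le2n^3e^{-L\delta^2}\le2n^{-5}.$$
By Markov's inequality, on a set of $z$ of measure at least $\frac12$,
$$\|\Pi_{<L}\kappa_z\|\le n^2,\qquad\|(\Pi-\Pi_{<L})\kappa_z\|\le n^{-2}.\tag{11}$$
By (6), a maximal 1-separated subset of this set has at least $e^{d/8}/2$ points. By (2), it contains $N$ disjoint groups of a common size $q\ge16e^{d/10}$.

**Pigeonhole Argument.** For a tuple $\boldsymbol z$ with one point from each group, put $\kappa_{\boldsymbol z}=\frac1N\sum_j\kappa_{z_j}$. The vectors $\Pi_{<L}\kappa_{\boldsymbol z}$ lie in a ball of radius $n^2$ in a space of dimension at most $PL$. This ball is covered by $(3n^4)^{PL}$ balls of radius $n^{-2}$.

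The assumption on $P$, with $c$ small, gives $(3n^4)^{PL}<e^{dN/40}\le2^{-N}q^{N/4}$. So one small ball contains the vectors of more than $2^Nq^{3N/4}$ tuples. At most $2^Nq^{3N/4}$ tuples differ from a given one in fewer than $3N/4$ positions. Hence this ball contains the vectors of two tuples $\boldsymbol z,\boldsymbol z'$ which differ in at least $3N/4$ positions. By (11),
$$r=\Pi(\kappa_{\boldsymbol z}-\kappa_{\boldsymbol z'})\qquad\text{satisfies}\qquad\|r\|\le4n^{-2}\le1/n.$$

**Exact Correction.** Constants lie in the range of $\Pi$, so $r$ has mean zero. Its positive and negative parts $r_\pm$ therefore have the same mass $\theta\le1/(2n)$. Define $\mu$ and $\nu$ by the densities
$$\frac{\kappa_{\boldsymbol z}+r_-}{1+\theta}\qquad\text{and}\qquad\frac{\kappa_{\boldsymbol z'}+r_+}{1+\theta}.$$
Their difference is a multiple of $(I-\Pi)(\kappa_{\boldsymbol z}-\kappa_{\boldsymbol z'})$, which proves (i). Further, $\mathcal W_1(\mu,\mu_{\boldsymbol z})\le\delta+2\theta\le2\delta$, and the same holds for $\nu$ and $\mu_{\boldsymbol z'}$. This proves (ii).

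For (iii), consider the at least $3N/4$ points $z_j'\ne z_j$. Each satisfies $\nu(B_{2\delta}(z_j'))\ge\frac3{4N(1+\theta)}\ge\frac1{2N}$. The balls $B_{1/4}(z_j')$ are disjoint and have distance at least $\frac34$ from all $z_i$. Their total $\mu$-mass is thus at most $2\delta^2+\theta\le\frac1{64}$. So at most $N/4$ of them have mass above $\frac1{16N}$, and Lemma 1 applies to the remaining centers. $\square$

## D Proof of Theorem 6

We use the following special case of Srebro et al. (2010, Theorem 1) for the squared loss. Let $\mathcal H$ be a class of functions with values in $[-1,1]$. With independent uniform signs $\epsilon_p$, let
$$\mathfrak R_P=\sup_{u_1,\dots,u_P}\mathbb E_\epsilon\sup_{h\in\mathcal H}\Big|\frac1P\sum_{p=1}^P\epsilon_ph(u_p)\Big|.$$
Let $U,U_1,\dots,U_P$ be independent and identically distributed. Then, with probability at least $1-1/P$, every $h\in\mathcal H$ vanishing at $U_1,\dots,U_P$ satisfies
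$$\mathbb E\,h(U)^2\le C\Big(\mathfrak R_P^2\log^3P+\frac{\log P}P\Big).$$

We apply this to the functions $h(\xi,s)=\mu(H_{\xi,s})-\nu(H_{\xi,s})$, with $U$ uniform on $\mathbb S^{d-1}\times[-R,R]$. Each $h$ is a difference of two averages of the indicators $(\xi,s)\mapsto\mathbf 1\{\langle\xi,z\rangle<s\}$, $z\in\mathbb R^d$. These indicators have VC dimension at most $d$, since $d+1$ halfspaces divide $\mathbb R^d$ into fewer than $2^{d+1}$ parts. Dudley's bound for VC classes (Vershynin, 2018, Section 8.3) gives $\mathfrak R_P\le C\sqrt{d/P}$. Hence, with probability at least $1-1/P$, all pairs $\mu,\nu$ as in the theorem satisfy
$$\mathbb E_\xi\int_{-R}^Rh(\xi,s)^2\,\mathrm ds\le2R\cdot\frac{Cd\log^3P}P.$$

Both measures are supported in the unit ball. So (6) gives $\mathbb E_\xi|h(\xi,s)|\le2e^{-ds^2/2}$, and therefore
$$\mathbb E_\xi\int_{|s|>R}h(\xi,s)^2\,\mathrm ds\le\frac{4e^{-dR^2/2}}{dR}\le\frac4{P\sqrt d}.$$
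Inserting both estimates into (1), and using $c_d\le2\sqrt d$ and $R=\sqrt{2\log P/d}$, proves the claim. $\square$
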